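# Connected Cooperative Coverage with Few UAVs: A Dichotomy for Classes Closed under Topological Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coverage and reachability by UAVs that must stay connected to a base. We use the model of Charrier, Schwarzentruber and Soulier: moves are directed and synchronous, waiting may be impossible, and a region other than the base holds at most one UAV. These authors left open how the complexity depends on the treewidth and on the number of UAVs.

We settle this for every graph class closed under topological minors, with moves and communications drawn in one graph. If the class misses some fan (a path plus one vertex adjacent to all of it), both problems are fixed-parameter tractable in the number of UAVs. Otherwise they are XNL-complete and PSPACE-complete. In particular, they are as hard at pathwidth two as on arbitrary graphs.

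When moves are symmetric, waiting is allowed and neighbors communicate, we prove XL-completeness and PSPACE-completeness at some constant pathwidth. There, under the Strong Exponential Time Hypothesis, the exponent of exhaustive search is optimal up to an additive 4.

## 1 Introduction

A fleet of unmanned aerial vehicles (UAVs) that inspects an area often has to stream its data to a base, with some UAVs acting as relays for the others. Charrier, Schwarzentruber and Soulier [CSS18] model the area by a graph with two relations, one for moves and one for communications. They prove that it is PSPACE-complete to decide whether the fleet can cover the graph, or reach given positions, without losing contact with the base.

Real fleets are small and real maps have structure. With n UAVs on N regions, exhaustive search explores about Nⁿ configurations, and one would like a running time f(n)·N^{O(1)} instead. For this reason [CSS18] proposes the treewidth and the number of UAVs as parameters. The question is repeated in [CQSS19].

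In this paper we determine where a small fleet helps, among all classes closed under topological minors. These include the minor-closed classes and the classes of bounded degree. Fans are the only obstruction (Theorem 5).

- If the class misses some fan, coverage, reachability and bounded reachability are solvable in time f(n)·N^{O(1)}.
- If it contains all fans, coverage and reachability are XNL-complete, hence W[t]-hard for every t. They are also PSPACE-complete when n is unrestricted.

So coverage is polynomial at treewidth one and PSPACE-complete on outerplanar graphs of pathwidth two. A fan has no room for the usual network of gadgets. Our reduction stores the computation in the time gaps between groups of UAVs that circulate on a single road.

That reduction uses one-way moves, the impossibility of waiting, and the rule that UAVs do not share regions. A second reduction uses none of these, and its graphs are neighbor-communicable (Theorem 6). At some constant pathwidth it gives XL-completeness and PSPACE-completeness. Under the Strong Exponential Time Hypothesis (SETH), it also excludes time O(N^{n−4−ε}) for every fixed n ≥ 5.

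Section 2 contains the definitions and Section 3 the upper bounds. Section 4 introduces the problems we reduce from, and Section 5 proves the lower bounds. Section 6 discusses related work.

## 2 Definitions

### 2.1 Topologic graph

**Definition 1 (Topologic graph [CSS18]).** A *topologic graph* G = (V, →, ∼) consists of a finite set V of nodes containing the base B, a move relation → with B → B, and a symmetric communication relation ∼.

We put N = |V|. The *underlying graph* of G is the simple graph that joins two distinct nodes when they are related by → or ∼. Treewidth, pathwidth and membership in a class refer to the underlying graph.

G is *neighbor-communicable* if u → v implies u ∼ v for u ≠ v. We call G *standard* if it is neighbor-communicable and → is symmetric and reflexive.

The *fan* F_r is a path on r vertices together with a vertex adjacent to all of them. Fans are outerplanar and have pathwidth at most two. A class is *closed under topological minors* if it contains H whenever one of its graphs contains a subdivision of H as a subgraph.

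### 2.2 Executions

**Definition 2 (Configuration, execution [CSS18]).** A *configuration* of n UAVs is a tuple c ∈ Vⁿ such that {B, c₁, …, cₙ} is connected under ∼ and no node other than B occurs twice. An *execution* is a sequence of configurations in which every UAV follows → at every step. It is *covering* if it starts and ends at (B, …, B) and visits every node.

UAVs are interchangeable. A UAV can wait on v only if v → v.

### 2.3 Decision problems

**Definition 3 (Problems [CSS18]).**

- **Coverage.** Input: G and n. Output: yes if there is a covering execution with n UAVs.
- **Reachability.** Input: G and a configuration c. Output: yes if an execution leads from (B, …, B) to c.
- **bReachability.** The same as Reachability, with a unary bound ℓ on the length of the execution.

The parameter is always the number n of UAVs.

For an input I with parameter κ, the class XL (resp. XNL) allows deterministic (resp. nondeterministic) space f(κ) log |I|, with f computable. XNLP is XNL with the further time bound f(κ)|I|^{O(1)}. Hardness is under parameterized reductions computable in space f(κ) + O(log |I|). Hardness for any of these classes implies W[t]-hardness for all t. See [EST15, BGNS21].

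SETH [IP01] implies that, for every ε > 0, satisfiability of a CNF formula I with v variables cannot be decided in time 2^{(1−ε)v}|I|^{O(1)}.

## 3 Complexity: upper bounds

Executions from (B, …, B) to itself can be concatenated. Hence a covering execution exists if and only if each node is visited by some such execution.

**Proposition 1.** Coverage and Reachability are in XNL, and in XL when → is symmetric. bReachability is in XNLP. For fixed n ≥ 2 and bounded treewidth, Coverage and Reachability are solvable in time O(Nⁿ).

*Proof.* A configuration takes O(n log N) bits, so an execution can be guessed step by step. For Coverage we treat the nodes one at a time. When → is symmetric, the configuration graph is undirected, and undirected reachability is in logarithmic space [Rei08].

For the time bound, split each step into n single moves and test validity after the last one. There are O(N) moves in G, so this gives a graph with O(Nⁿ) vertices and edges. We search it forwards and backwards from (B, …, B). ∎

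**Proposition 2.** Coverage is in P when the underlying graph is a forest.

*Proof.* The forest must be a tree of depth at most n from B, and each edge must be a communication edge and a two-way move. These conditions suffice: to visit v, the UAVs leave B in single file along the path to v and then return in single file. ∎

**Lemma 1.** Let r ≥ 2. If a graph has a rooted spanning tree of depth at most n and contains no subdivision of F_r, then all its paths have fewer than ∏_{j=0}^{n}(r^j + 1) vertices.

*Proof.* Put Π_i = ∏_{j=i}^{n}(r^j + 1), and suppose that a path P₀ has Π₀ vertices. We construct subpaths P_i with at least Π_i vertices, each contained in at most r^i subtrees rooted at depth i.

Deleting the roots of these subtrees cuts P_i into at most r^i + 1 pieces. One piece, P_{i+1}, has at least Π_{i+1} vertices. Suppose that it meets r child subtrees of one root v. Descend from v into each of them until P_{i+1} is first met. These r paths and P_{i+1} contain a subdivision of F_r, which is excluded. So P_{i+1} lies in at most r^{i+1} subtrees rooted at depth i + 1.

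In the end P_{n+1} has a vertex of depth greater than n, a contradiction. ∎

**Theorem 1.** If the underlying graph contains no subdivision of F_r, then Coverage, Reachability and bReachability are solvable in time f(r, n)·N^{O(1)}, with f computable.

*Proof.* Mark the nodes of the target configuration. For Coverage, mark the single node to be visited. Delete the nodes at ∼-distance more than n from B, since they are never occupied, and answer no if one of them is marked.

By Lemma 1, a depth-first search tree of the remaining underlying graph, rooted at B, has height bounded in terms of r and n. Every edge joins a node to one of its ancestors.

Two child subtrees of a node v are *twins* if they contain no marked node and some bijection between them, extended by the identity on v and its ancestors, preserves → and ∼ in both directions. We claim that it suffices to keep n subtrees from each class of twins.

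Given an execution, list the maximal time intervals during which a given twin is occupied. At most n of these intervals contain any given time. We can therefore assign them to n fixed twins so that intersecting intervals receive different twins. Replay each interval in its assigned twin. No edge joins two twins, so the result is an execution. It has the same length, and it is unchanged outside this class of twins.

Apply this rule from the leaves upwards. By induction on the height, the reduced subtrees have size bounded in terms of r and n. They thus fall into boundedly many classes, which we compute by brute force. We finish by exhaustive search in a graph of bounded size. ∎

## 4 Drift problem and comb automata

### 4.1 Drift problem

We consider vectors x = (x₀, …, x_K) of integers, with K ≥ 2. A *step* subtracts 0 or 1 from each coordinate. A *test* gives a set S_ij ⊆ [−R, R] for each pair i < j. The vector x *passes* the test if x_j − x_i ∈ S_ij for all i < j. Given a list of tests, a *round* takes the tests in order and, for each of them, makes one step and then passes the test.

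**Definition 4 (Drift problem).**

- Input: K, R in unary, a list of tests, and vectors a, b ∈ [0, R]^{K+1} such that a round can be played from b.
- Output: yes if one or more rounds lead from a to a translate of b, that is, to b plus a constant vector.

**Theorem 2.** The drift problem is PSPACE-hard, and XNL-hard with parameter K.

*Proof.* We reduce from corridor tiling. We are given Wang tiles, a side color, and a first and a last row of width k, and we ask for a tiling of some height. The usual encoding of Turing machines by tiles [vEB97] makes this problem PSPACE-hard.

The same encoding makes it XNL-hard with parameter k. Group the work tape into f(κ) cells of ⌈log |I|⌉ symbols, and put the input and the position of the input head in the finite control. There are then polynomially many tiles. In both cases we let the machine idle in a unique accepting configuration, so that the last row can be stacked on itself.

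Number the tiles 1, …, M − 1 and put R = 2M². We use k + 2 coordinates: a reference, k *registers* and a *buffer*. The *value* of a coordinate is its difference with the reference. Tile t has code 2t in a register and 2Mt in the buffer. The difference between a buffer code and a register code determines both tiles. So a test can impose any binary relation between these two tiles.

To *rewrite* a coordinate j, we use R tests. Each requires all values to lie in [0, R], and all values other than that of j to be even. A step changes a value by at most one, so these other values are frozen. The value of j can go down, stay, or go up (by decrementing all other coordinates). It can thus reach any point of [0, R]. The last of the R tests also imposes the desired conditions on the new value.

The list of tests does the following for i = 1, …, k.

1. Rewrite the buffer to the code of a tile that fits above register i and to the right of register i − 1. At the two ends, impose the side color.
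2. Rewrite register i to the tile of the buffer.

It finally rewrites the buffer to 0. A round thus replaces a row by any row that fits above it. The vectors a and b encode the first and the last row, with buffer and reference equal to 0. ∎

### 4.2 Comb automata

A *comb automaton* has finitely many states, among them q₀ and q_f, and a partial transition function δ(q, γ) = (q′, d, e). Here γ is a letter, d, e ∈ {−1, 0, 1}, and δ is undefined on q_f.

It runs on words w₁, …, w_m, each with its own head. A *description* is a tuple (q, i, p₁, …, p_m), and the initial one is (q₀, 1, 1, …, 1). If δ(q, w_i[p_i]) = (q′, d, e), the successor replaces q by q′, p_i by p_i + d and i by i + e, provided these stay in range. The automaton *accepts* if it reaches q_f.

**Lemma 2.** Let 𝓜 be a deterministic Turing machine with a read-only input and one binary work tape. There is a comb automaton with the following property. From I, k and λ one can compute k + 3 words of length O(|I| + 2^λ), in space O(λ + log(k|I|)), that are accepted if and only if 𝓜 accepts I within kλ work cells.

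*Proof.* One word is I with end markers. The others are k *block counters* and two auxiliary counters. A head at offset 2v + μ on a counter stores a value v < 2^{λ+1} and a mark μ ∈ {0, 1}. Its letter tells the role of the word, whether it is the first or last block, the mark, and which of 0, 1, 2^λ equals v, if any.

The automaton keeps one block marked. By scanning the words, it can increment, decrement and test this block and the auxiliary counters. It can also pass the mark to an adjacent block.

Encode a stack u ∈ {0,1}^{≤λ} by the binary number 1u. Pushing and popping are done by doubling and halving through the second auxiliary counter. Each block holds λ work cells as a stack, initially 2^λ. In the marked block, the cells to the left of the work head are kept in the first auxiliary counter. A head move transfers one bit between these two stacks. At a block boundary, the automaton pours one stack into the other and shifts the mark, in the order required by the direction of the move. It stops if 𝓜 leaves the last block. ∎

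## 5 Complexity: lower bounds

### 5.1 PSPACE and XNL lower bounds on fans

**Theorem 3.** Coverage and Reachability are PSPACE-hard and XNL-hard on topologic graphs whose underlying graph is a subgraph of a fan.

*Proof.* We reduce from the drift problem, using n = 3K + 4 UAVs.

**Intuition.** One UAV occupies the hub of the fan. The others circulate on a road in K + 1 groups of three, and the gaps between the groups encode a vector. At some places a group must pass through the hub. Two groups cannot do so at once, and this implements the tests. A group running on a separate stretch checks the initial vector in the same way, and another one checks the final vector.

**Roads.** The *hub* h satisfies h → h and h ∼ B. A *road* is a sequence of nodes 1, 2, 3, … with z ∼ z + 1 and z → z + 1, and with no loops. The multiples of 3 are *lit*: they communicate with h. The other nodes are *dark*. *Cell* c consists of the nodes 3c, 3c + 1, 3c + 2.

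An *exit* is a node z with z → h, and an *entry* is a node z with h → z. These moves add no communication edge. We use three devices.

| Device in cell c | Exit | Entry | Other change |
|---|---|---|---|
| outlet | 3c + 1 | none | none |
| cut | 3c + 1 | 3c + 2 | the move 3c + 1 → 3c + 2 is removed |
| booster | 3c + 1 | 3c + 5 | none |

**Constants.** For 0 ≤ j < K, put

o_j = (2R + n)(j + 2Kj²),  α_j = o_j + a_j,  e_j = 2K + 2 + 2α_j − j.

Then put

A = e_{K−1} + n,  E = 2A,  U = 4E,  o_K = 6U,  α_K = o_K + a_K,  Z = 2α_K − 1,  W = o_K + R + 1.

Finally put β_j = o_j + b_j for 0 ≤ j ≤ K.

For i < j < K, the number (j − i) + 2K(j² − i²) determines j − i and j + i. Moreover 6(o_{K−1} + R + 1) < U. Hence the differences o_j − o_i, for i < j ≤ K, are all at least 2R + n, and any two of them are at least 2R + n apart.

**Description of G.** There are two roads. The *start road* has nodes 1, …, 3Z, with B → 1 and B ∼ 1. It carries:

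- outlets in cell K + 1, whose exit is node n, and in cells e₀, …, e_{K−1};
- cuts in all cells from A to E, called the *filter*;
- cuts in all even cells strictly between E and 4U, except the K *holes* 3U + 2α_j, for j < K;
- an exit at its last node 3Z.

Node 1 of the *main road* is, exceptionally, lit, and it is an entry. The main road carries, in this order:

- cuts in cells U, 3U + 1 and 6W;
- from cell 12W on, one *stage* for each test of the list;
- an exit at node 3Λ, where Λ is even and more than 4W cells past the last stage;
- cuts in all even cells from Λ + 4W to Λ + 8W, except the K holes Λ + 6W + 2(β_j − β₀), for j ≥ 1;
- its last node L = 3(Λ + 9W).

The stage of a test (S_ij) starts with six boosters. It then has a pair of cuts d cells apart for each d ∈ [2, 2W] that is not of the form 2(o_j − o_i + s) with i < j and s ∈ S_ij. Every booster and every pair is followed by 4W cells without devices.

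Two more nodes lead home. We set L → g → g′ → B and L ∼ g ∼ g′ ∼ B, together with h → g and g′ → g′.

Without h, the underlying graph is a path: the main road, g, g′, B, the start road. So it is a subgraph of a fan. G has polynomial size and is computable in logarithmic space. The target for Reachability is (g′, B, …, B).

**Triples.** A *run* is a maximal set of consecutive occupied nodes on a road. A *triple* is a run of length three. If its front is on node z at time t, its *phase* is t − z.

Suppose that a UAV moves from an exit to h while the occupant of h moves to an entry. As UAVs are interchangeable, we regard this as a *jump* from the exit to the entry. At most one jump occurs per step. When the member of a triple on node 3c + 1 jumps, the following jumps give a triple again.

- **(J1)** It lands on 3c + 2. The phase is unchanged.
- **(J2)** It is the front and lands on 3c − 1. The phase increases by one.
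- **(J3)** It is the rear and lands on 3c + 5. The phase decreases by one.

In G, (J2) is available only in the filter, and (J3) only in the filter and at boosters.

If two UAVs stand on exits of cuts at the same time, both must enter h, so the execution cannot continue. We call this a *clash*. Outside the filter, triples of phases φ and φ′ clash at cuts c and c′ exactly when

|(φ + 3c) − (φ′ + 3c′)| ≤ 2.  (1)

We say that K + 1 triples *represent* x at a place of the main road if they pass it with phases φ + 6(o_j + x_j), for some φ. Jumping from 3Λ to node 1 adds 3Λ to each phase, so it preserves the represented vector.

When all |x_j − x_i| ≤ R, the distance between two of these triples is either below U or between 35U and 6W. The first dark entries of the main road are 3U + 2, 9U + 5 and 18W + 2, and there is none within 12W nodes of 3Λ. This gives the following property.

> **(∗)** While one of these triples jumps from 3Z or 3Λ, no dark entry has an occupied neighbor.

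**(⇒)** Suppose that the drift instance is positive. The UAVs leave B in single file, and the first enters h from node n. The others form K + 1 consecutive groups of three, group j having phase 3j + 1.

For j < K, group j jumps from outlet e_j to node 1 of the main road. Each jumper stays connected through the UAV behind it. The group gets phase φ₀ + 6α_j, where φ₀ = 6K + 8.

The last group raises its phase to φ₀ + 3 by using (J2) in the filter. When triple j crosses cut U, the last group crosses the odd cell U − 1 + 2α_j, which has no cut. When triple j crosses cut 3U + 1, the last group crosses the hole 3U + 2α_j. It then jumps from 3Z to the main road and gets phase φ₀ + 6α_K. The triples now represent a.

Each lap of the main road plays a round. In each stage, triple j uses all six boosters if x_j is decremented, and none otherwise. By (1), the pairs of cuts cause no clash, because the test is passed. Cuts U and 3U + 1 cause none, because they are an odd number of cells apart. Any other two devices of the lap are farther apart than any two triples.

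When the triples represent b at 3Λ, triple 0 goes straight on and the others start a new lap. By (1), triple 0 crosses a hole whenever another triple crosses cut 6W. It walks home, except that its last member waits on g′.

The other triples play one more round, which is possible from b. They then jump from 3Λ to g, each UAV pushing the previous occupant of g′ into B. Finally the occupant of h goes home through g and g′. This execution is covering, and it passes through (g′, B, …, B).

**(⇐)** Take a covering execution, or one that reaches the target. It can be continued forever at the base, so it contains no clash. It visits L, since the first UAV on g needs L to be occupied. We follow it until L is first reached. Let time 1 be the first time at which a UAV is outside B.

**Fact 1.** *At time n + 1 the UAVs are on h and on nodes 2, …, n of the start road. From then on h is occupied, every run contains a lit node, and every jump lands on node 1 of the main road or next to an occupied node.*

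*Proof.* The first UAV can neither stop nor leave the road before node n. At time n the hub is still empty, so the UAVs fill nodes 1, …, n. From then on B and node 1 of the start road are empty, and so are g and g′. Hence h is the only link to the base. All entries but one are dark. □

In particular, a run of length one or two cannot travel along a stretch without devices, since at some time it would contain no lit node.

**Fact 2.** *If a member of a triple jumps from a dark exit, the jump is (J1), (J2) or (J3).*

*Proof.* Renumber the nodes so that the exit is node 1. Recall that the two nodes next to the triple are empty before the jump.

If the front jumps, the other two members arrive on 0 and 1. Unless the jump lands on −1 or 2, both of these nodes are empty. One step later node 1 is occupied, while nodes 0 and 3, which are not entries, are empty. This contradicts Fact 1.

If the rear jumps, the others arrive on 3 and 4. The same argument forces a landing on 2 or 5.

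If the middle member jumps, the others arrive on 1 and 3, and node 0 is empty. So the jump must land on 2. □

**Fact 3.** *At time T = 3A + n, the start road holds exactly three UAVs. They form a triple inside the filter.*

*Proof.* There is no entry before the filter, so every UAV still on the start road has reached the filter by time T. The foremost occupied node is at most 3A at time 3A + 1. By Fact 1 it advances by at most two per step. At time T it is thus at most 3A + 2n, well inside the filter.

Two UAVs on nodes congruent modulo 3 would reach exits together and clash. So there are at most three UAVs, with distinct residues.

Suppose that there are fewer. No UAV reaches an exit of the main road by time T + 2, so none comes back from there. A move or a jump within the start road increases the residue by one. Hence at one of the times T, T + 1, T + 2 no lit node of the start road is occupied, and this road is empty. But UAVs leave it one at a time, and the last one would have been alone on a dark exit. This contradicts Fact 1.

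So there are three UAVs. Exactly one is on a lit node, and therefore they form one run. □

We call this triple the *inspector*. We say that it is *in cell c* when it occupies node 3c + 1.

**Fact 4.** *The UAVs outside h form K + 1 triples, which represent a when they first reach cell 12W of the main road.*

*Proof.* The other 3K UAVs have entered the main road by time T < U. They form runs of length at least three and reach the exit of cut U by time 4U. By Fact 2, as long as only triples have jumped since time T, no run has gained or lost a member.

Up to time 4U + 3, the inspector is below node 6U, hence before the first hole. So when a run arrives on the exit of cut U, the inspector must be in an odd cell past the filter. Its front then walks onto the exit of the next cut within three steps, whatever the other UAVs do. The first run of length greater than three would therefore clash with it.

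Hence there are K triples on the main road. Each stands on the exit of cut U during exactly the three steps that the inspector spends in some odd cell.

Let ψ be the phase of the inspector after the filter. It left the filter by time 4U, so −U ≤ ψ ≤ 4U. The phase φ of any other triple satisfies 0 < φ < U and, as U is even, φ − ψ ≡ 3 (mod 6). While this triple crosses cut 3U + 1, the inspector is in cell

3U + 1 + (φ − ψ)/3.

This cell is even and lies strictly between E and 4U, so it must be a hole. There are K distinct phases and K holes. The phases are therefore ψ − 3 + 6α_j, for j < K.

Finally the inspector must jump from 3Z. By (∗) it lands on node 1 of the main road, with phase ψ + 3Z = ψ − 3 + 6α_K. □

**Fact 5.** *Suppose that the triples represent x before a stage, with all |x_j − x_i| ≤ R. After the stage they represent a vector that is obtained from x by a step and passes the test.*

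*Proof.* By Fact 2, the boosters decrease each phase by a number from 0 to 6, and the cuts change nothing. The phase differences stay in [6, 6W], so no triples merge.

A difference that is not a multiple of 6 is within 2 of 3d for some odd d ∈ [2, 2W]. By (1) it would cause a clash. Hence the decreases are all equal, or all belong to {0, 6}. In both cases the new phases represent a vector x′ obtained from x by a step.

The pairs with even d now force

o_j − o_i + x′_j − x′_i = o_{j′} − o_{i′} + s

for some i′ < j′ and s ∈ S_{i′j′}. We have |x′_j − x′_i| ≤ R + 1 and |s| ≤ R. The spacing of the differences o_j − o_i then gives (i′, j′) = (i, j). So x′ passes the test. □

**Fact 6.** *In the first lap in which a UAV goes past 3Λ, the triples represent b at 3Λ.*

*Proof.* By (∗), every UAV on 3Λ either goes straight on or jumps to node 1. A triple cannot split, since this would leave a run of length at most two. So Facts 4 and 5 apply to all laps up to this one, and phase differences are multiples of 6.

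Two triples that go straight on with phase difference 6y would clash at cuts Λ + 4W and Λ + 4W + 2y. So exactly one triple goes on. Let φ be its phase.

Let φ′ be the phase at 3Λ of another triple. When that triple next crosses cut 6W, the first one is in cell Λ + 6W + (φ′ − φ)/3. This cell is even and lies between Λ + 4W and Λ + 8W, so it is a hole. The K differences φ′ − φ are thus the K numbers 6(β_j − β₀). □

Node L is reached, so such a lap exists. By Facts 4 to 6, one or more rounds lead from a to a translate of b. ∎

### 5.2 Bounded reachability and the dichotomy

**Theorem 4.** bReachability is XNLP-hard on topologic graphs whose underlying graph is a subgraph of a fan.

*Proof.* Apply Theorems 2 and 3 to an XNLP machine. Its time bound gives a bound ρ = f(κ)|I|^{O(1)} on the number of rounds needed. The execution built in (⇒) then has length at most ℓ = (ρ + 5)N. The direction (⇐) holds for executions of any length. ∎

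**Theorem 5 (Dichotomy).** Let 𝒞 be a class of graphs closed under topological minors. Restrict the inputs to topologic graphs whose underlying graph is in 𝒞, and take the number of UAVs as parameter.

1. If some fan is not in 𝒞, then Coverage, Reachability and bReachability are fixed-parameter tractable.
2. Otherwise Coverage and Reachability are XNL-complete and PSPACE-complete, and bReachability is XNLP-complete.

*Proof.* If F_r ∉ 𝒞, no graph of 𝒞 contains a subdivision of F_r, and Theorem 1 applies. Otherwise 𝒞 contains all subgraphs of fans, and Theorems 3 and 4 apply. The upper bounds come from Proposition 1 and, for PSPACE, from [CSS18]. ∎

### 5.3 Restriction to standard graphs

**Theorem 6.** There is a constant ω such that the following holds on standard topologic graphs of pathwidth at most ω, whether or not UAVs may share nodes.

1. Coverage and Reachability are XL-complete and PSPACE-complete.
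2. For each fixed n ≥ 5, they are solvable in time O(Nⁿ). Under SETH, they are not solvable in time O(N^{n−4−ε}) for any ε > 0.

*Proof.* We simulate a comb automaton on words w₁, …, w_m with n = m + 1 UAVs.

**Description of G.** Every node has a loop. Every move is two-way and is also a communication edge. In this proof, *lit* means communicating with B.

A *door* from u to v with *key* z is a path of moves from u to v through 2n + 1 fresh nodes, all of which communicate with z. Besides B and the doors, G has:

- a node σ that communicates with every node;
- lit *toll nodes* u₁, …, uₙ;
- dark *roll-call nodes* r₁, …, r_m;
- lit *control nodes* c(q, i), for each state q and each i ≤ m;
- lit *tape nodes* s(i, p), for each position p of w_i.

There is a move between B and u₁, and a door from u_j to u_{j+1} with key u_j. The nodes uₙ, r₁, …, r_m, c(q₀, 1) form a path of moves, and r_i ∼ s(i, 1). A door with key uₙ leads from B to each s(i, 1). Each c(q_f, i) has a move to σ.

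Consider a transition δ(q, γ) = (q′, d, e). For each i with i + e in range, we add a *tunnel*, which is a path of moves

c(q, i), x₁, x₂, x₃, x₄, x₅, c(q′, i + e).

For each p with w_i[p] = γ and p + d in range, this tunnel has a *lane*, which is a path of moves

s(i, p), y₁, y₂, y₃, y₄, y₅, s(i, p + d).

We set x_j ∼ y_j. The node x_j is lit when j is odd, and y_j is lit when j is even.

Finally, a *service door* with key σ leads from B to every roll-call, control, tape, tunnel and lane node. The target for Reachability is (σ, B, …, B).

For a fixed automaton, N = O(n·Σ|w_i|). To bound the pathwidth, put B, σ and uₙ in every bag, and first sweep along the toll nodes. Then, for i = 1, …, m, keep the roll-call, control and tunnel nodes of indices i − 1, i, i + 1, and sweep along w_i. At position p, keep the tape nodes of positions p − 1, p, p + 1 and the lanes starting at p. Sweep each door inside a bag that contains its ends and its key. The width depends only on the automaton.

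**(⇒)** Suppose that the automaton accepts. The UAVs occupy u₁, …, uₙ in turn. When the next node of a walking UAV is an occupied toll node, both UAVs advance.

The UAV on uₙ stays there and becomes the *controller*. The others return to B by reversing the earlier steps, and then go to the nodes s(i, 1) as *heads*. The controller passes the roll-call nodes.

For each transition, the controller and head i cross the tunnel and the lane side by side. The controller finally reaches σ, where it connects everybody. The heads go home, and one of them tours all other nodes. Reversing the whole execution brings everybody back. No node other than B is ever shared.

**(⇐)** We now allow UAVs to share nodes. Let T be the first time at which σ is occupied. Before T, the middle node of a door can be occupied only while its key is occupied. Otherwise its connection to B would need n + 1 occupied nodes of the door.

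Let Z₁ = V. For j ≥ 2, let Z_j consist of everything from the middle of the toll door into u_j onwards. This comprises the rest of the toll path, the roll-call, control and tunnel nodes, and the adjoining halves of their service doors.

**Fact 7.** *Before T, the set Z_j holds at most n + 1 − j UAVs.*

*Proof.* A UAV enters Z_{j+1} only by stepping on the middle of the door with key u_j. At that time u_j ∈ Z_j ∖ Z_{j+1} is occupied. The claim follows by induction on j. □

Call *controller* a UAV that enters σ at time T. Let t₀ be the last time before T at which it is on uₙ. Strictly between t₀ and T it is the only UAV in Zₙ. So uₙ is empty, and no door from B to a tape can be crossed.

In this period the controller passes every r_i, which requires a UAV on s(i, 1). There are only m other UAVs. Hence each tape, with its lanes and adjoining half doors, holds exactly one UAV, its *head*.

The controller and the heads are each alone in their parts. They therefore cannot enter a door, and the following holds.

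- If the controller is on x₂ or x₄, a head is on the matching node y₂ or y₄ of a lane of that tunnel.
- If a head is on y₁, y₃ or y₅, the controller is on the matching node of the tunnel.

In particular, the heads are still on the nodes s(i, 1) when the controller first reaches c(q₀, 1) after t₀. Moreover, while the controller stays within x₂, x₃, x₄, the corresponding head stays within y₂, y₃, y₄ of a single lane.

We read a description from each later configuration.

- The controller gives (q₀, 1) on a roll-call node, and (q, i) on c(q, i). In a tunnel it gives (q, i) on x₁, x₂ and (q′, i + e) on x₃, x₄, x₅.
- A head gives p on s(i, p). In a lane it gives p on y₁, y₂ and p + d on y₃, y₄, y₅.
- As an exception, when the controller is on x₃, the head of that tunnel always gives p + d.

**Fact 8.** *Consecutive configurations give equal descriptions, or one description is the successor of the other.*

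*Proof.* A head can use y₃ only while the controller is on the matching x₃. So if the controller is on a node x₃ at neither time, nothing changes. If it stays on x₃ or moves between x₃ and x₄, its head gives p + d both times, and again nothing changes. If it moves between x₂ and x₃, the two descriptions differ by the transition of the tunnel, applied at position p. □

The automaton is deterministic and accepting descriptions have no successor. So a description leads to acceptance if and only if its successor does. The description at time T − 1 is accepting. By Fact 8, the initial description leads to acceptance.

**Conclusion.** The upper bounds follow as in Proposition 1, which does not depend on whether nodes may be shared.

For item 1, apply Lemma 2 to a universal machine that simulates each fixed machine with constant-factor overhead in space. For a problem in XL, take λ = ⌈log |I|⌉ and k = O(f(κ)). For a problem in PSPACE, take λ = 1 and k polynomial.

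For item 2, apply Lemma 2 to the machine that tries all assignments of a CNF formula I with v variables, in space v + O(log |I|). Take k = n − 4 and λ = v/k + O(log |I|). Then N = 2^{v/k}|I|^{O(1)}, so time O(N^{k−ε}) contradicts SETH.

Let ω be the larger of the pathwidth bounds for these two machines. ∎

## 6 Related work

Tateo et al. [TBR+18] prove PSPACE-completeness of connected reachability with undirected moves. Coverage is treated in [CSS18] and, for undirected graphs, in [CQSS20]. Tractability on sight-moveable graphs is due to [CQSS19]. Hardness with range-based communication is known on three-dimensional grids [CSS23] and two-dimensional grids [DSS25]. We know of no earlier lower bound for these problems in which moves and communications together have bounded treewidth. From [CSS18] we take the use of corridor tilings, and the node that communicates with all others in order to finish the coverage.

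The closest parameterized study is by Fioravantes et al. [FKK+26]. Their model has no base, agents have individual targets, and agents communicate within distance d in the movement graph. They prove W[1]-hardness in the number of agents on general graphs. They give fixed-parameter algorithms for the number of agents plus d on trees and on graphs of bounded degree, and for treewidth plus d plus plan length. Their pruning of trees is close in spirit to Theorem 1. Our lower bounds do not apply to their model.

Pruning equivalent subtrees is a standard method for bounded treedepth [NO12]. Hodor, La, Micek and Rambaud [HLMR24] relate excluded fan minors to layered treedepth. Lemma 1 is an elementary statement of this kind for subdivisions.

In reconfiguration, Wrochna [Wro18] proves PSPACE-hardness at bounded bandwidth. Bousquet et al. [BDM+25] prove that sliding dominating sets is XL-complete at bounded pathwidth, using heads on tapes. This is the closest precedent for Theorem 6. Our tunnels are inspired by the motion-planning gadgets of [DGLR18]. Simulating a deterministic machine by reversible moves goes back to Lewis and Papadimitriou [LP82]. The offsets o_j use a Sidon sequence in the manner of Erdős and Turán [ET41].

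## 7 Conclusion

In the model of [CSS18], and on classes closed under topological minors, coverage and reachability are fixed-parameter tractable in the number of UAVs when some fan is excluded. In every other case they are as hard as on arbitrary graphs. Bounded treewidth does not bring tractability for standard graphs either.

We do not obtain a dichotomy for standard graphs, and we have not optimized ω. The parameterized complexity of planar standard graphs, and of standard graphs of treewidth two, remains open. So does the case of fans when UAVs may share nodes. Finally, Theorem 1 does not treat coverage with a bound on the plan length, because the nodes can then no longer be handled one at a time.
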